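# Sparse optimal controls that never shut down: infinite horizon tracking of oscillating Navier-Stokes flows

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Infinite horizon tracking for the Navier-Stokes equations in dimension two or three is studied, with a quadratic and a sparsity promoting control cost. For decaying data the optimal controls are known to shut down in finite time. We show that this fails for oscillating targets. Let the target be a hyperbolic limit cycle or a steady flow at a Hopf point, and let the norm of its neutral adjoint mode on the control region have nondegenerate maxima in time. Then every locally optimal strong solution either approaches the target exponentially, or does so at the exact rate $t^{-5}$, with an explicit constant independent of the initial state. In the second case the control is an infinite train of pulses of finite total duration. This case occurs on an open set of initial states accumulating at the target. A gap between exponential and algebraic decay, and the failure of shutdown, are also proved for nonperiodic targets under trichotomy, recurrence, nondegeneracy and averaging assumptions.

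**KEYWORDS**

Infinite horizon optimal control, Navier-Stokes equations, sparse controls, limit cycles, Hopf bifurcation, transversality condition.

**AMS CLASSIFICATION**

49K20, 35Q30, 35B40, 49J52

## 1. Introduction

We study the long time behavior of the solutions of

$$\text{(P)}\quad \min_{\|u(t)\|_{\mathbf L^2(\omega)}\le\gamma}\ \frac12\int_I\|y(t)-y_d(t)\|^2_{\mathbf L^2(\Omega)}\,dt+\frac\alpha2\int_I\|u(t)\|^2_{\mathbf L^2(\omega)}\,dt+\beta\int_I\|u(t)\|_{\mathbf L^2(\omega)}\,dt,$$

where $I=(0,\infty)$, $\alpha,\beta>0$, $0<\gamma\le\infty$, and $y$ is a strong solution of

$$\begin{cases}\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=f_0+\chi_\omega u\ \text{ in }\Omega\times I,\\ \operatorname{div}y=0\ \text{ in }\Omega\times I,\quad y=y_d\ \text{ on }\partial\Omega\times I,\quad y(0)=y_0.\end{cases}\tag{1}$$

Here $\Omega$ is a smooth bounded domain in $\mathbb R^2$ or $\mathbb R^3$, and $\omega\subset\Omega$ is open and nonempty. The target $y_d$ solves the uncontrolled equations for all $t\in\mathbb R$. It is smooth, and bounded together with its derivatives. It may be unstable.

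Casas and Kunisch [6] analyzed this problem in dimension two for a force and a target that decay in time. Their adjoint state tends to zero, and so every optimal control vanishes after a finite time. A steadily driven flow, however, often oscillates. An error in the phase of the oscillation neither grows nor decays by itself, and only the control can remove it. We ask how a sparse optimal control does this.

The answer is simplest when the force and the boundary values are independent of time and $y_d$ is a hyperbolic periodic orbit of period $\tau$. Let $\psi$ be the periodic solution of the homogeneous adjoint equation with $(\psi,\partial_ty_d)=1$. Put

$$\rho(t)=\|\psi(t)\|_{\mathbf L^2(\omega)},\qquad \rho_*=\max\rho,\qquad a=\frac1\tau\int_0^\tau\|\partial_ty_d\|^2_{\mathbf L^2(\Omega)}\,dt.$$

Suppose that $\rho_*$ is attained at one instant $t_*$ per period and that $\rho''(t_*)<0$. We prove that every local minimizer either converges to $y_d$ exponentially or satisfies

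$$y(t)-y_d(t)=\pm\frac{450\,\alpha^2\beta\,\tau^2|\rho''(t_*)|}{a^3\rho_*^6}\;t^{-5}\,\big(\partial_ty_d(t)+o(1)\big)\quad\text{in }\mathbf L^2(\Omega).\tag{2}$$

In the second case the control acts in every late period, near $t_*$, with amplitude of order $t^{-4}$ and duration of order $t^{-2}$. Its remaining time of activity is

$$\operatorname{meas}\{t>T:u(t)\ne0\}\sim\frac{30\,\alpha}{a\rho_*^2}\,\frac1T.\tag{3}$$

The constant in (3) does not depend on the sparsity parameter $\beta$. Moreover, the adjoint state does not tend to zero: it approaches $\pm(\beta/\rho_*)\psi$. If the cycle is stable, (2) holds for all global minimizers whose initial state is close to $y_d(0)$ and lies outside a cusp around a hyperplane. For $\beta=0$, in contrast, global minimizers converge exponentially.

Three difficulties have to be overcome. First, the adjoint state cannot be obtained from a vanishing terminal condition. Second, the optimality system is nonconvex and couples infinitely many modes, forward and backward in time, so it has to be shown that the neutral modes dominate. Third, the control is only a Lipschitz function of the adjoint state, and the asymptotic regime takes place at its kink.

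We comment on related work. Shutdown was discovered in [4] for semilinear parabolic equations near a stable equilibrium, and was studied further in [5,6]. For linear ordinary differential equations with a pure $L^1$ cost, Agrachev and Kazandjian [1] prove shutdown when the matrix is hyperbolic. For the harmonic oscillator they find minimizing sequences of ever shorter pulses, whose limit does not reach the origin. In discrete time, Oishi, Iwata and Nagahara [11] obtain shutdown by using an exponential weight to move the spectrum off the unit circle. Exponential stabilization to nonstationary flows by quadratic costs is due to Barbu, Rodrigues and Shirikyan [3]. The function $\psi$ is the phase response of oscillator theory, and the optimality of impulses at its extrema under an $L^1$ bound is known for scalar phase models [12]. The possible failure of transversality at infinity goes back to Halkin [8]. I know of no earlier law such as (2) or (3), even for ordinary differential equations.

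The paper is organized as follows. Section 2 contains the assumptions on the target and the estimates for the state equation. Section 3 gives existence for initial states near the target, and optimality conditions. Section 4 proves the gap between exponential and algebraic decay and the failure of shutdown, without assuming periodicity. Section 5 derives the exact asymptotics for limit cycles and Hopf points. Two technical lemmas are proved in the Appendix.

The spectral assumptions in Section 5 are the usual ones in the theory of oscillatory bifurcation [9]; see [2] for a computer-assisted example of such a bifurcation under Navier boundary conditions. They are hypotheses on the target, and we do not verify them for a particular flow.

### Notation

$H$ and $V$ are the closures of the solenoidal test fields in $\mathbf L^2(\Omega)$ and $\mathbf H_0^1(\Omega)$. The norms of $H$ and $\mathbb R^k$ are written $|\cdot|$, and those of $V$ and $\mathbf L^2(\omega)$ are written $|\cdot|_V$ and $|\cdot|_\omega$. With the Leray projection $\Pi$ we set

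$$A=-\nu\Pi\Delta,\qquad N(v,w)=\Pi[(v\cdot\nabla)w],\qquad Bu=\Pi(\chi_\omega u),$$
$$N'(v)w=N(v,w)+N(w,v),\qquad L(t)=A+N'(y_d(t)).$$

Thus $B^*\varphi=\varphi|_\omega$. The Sobolev embeddings and the antisymmetry of the convective term give

$$|(N(v_1,v_2),v_3)|\le C|v_i|\,|v_j|_V\,|Av_l|\quad\text{for every permutation }(i,j,l)\text{ of }(1,2,3).\tag{4}$$

For an interval $S$ let $W(S)=L^2(S;D(A))\cap H^1(S;H)$, with

$$\|z\|_{W(S)}^2=\sup_S|z|_V^2+\int_S(|Az|^2+|z'|^2)\,dt.$$

By (4), $\|N(z,\zeta)\|_{L^2(S;H)}\le C\|z\|_{W(S)}\|\zeta\|_{W(S)}$. For controls, $L^p(S)$ stands for $L^p(S;\mathbf L^2(\omega))$. For sequences, $\Delta x_n=x_{n+1}-x_n$. The letters $c,C$ denote positive constants.

## 2. Analysis of the state equation near the target

For $z=y-y_d$, system (1) becomes

$$z'+L(t)z+N(z,z)=Bu,\qquad z(0)=z_0:=y_0-y_d(0).\tag{5}$$

We assume that $z_0\in V$. The cost is written $J(z,u)=\frac12\|z\|^2_{L^2(I;H)}+j(u)$.

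**Definition 2.1.** A pair $(z,u)\in W(I)\times(L^1(I)\cap L^2(I))$ is *admissible* if it satisfies (5) and $|u(t)|_\omega\le\gamma$ a.e. Problem (P) consists in minimizing $J$ over the admissible pairs. Local minimizers are understood in the norm of this product space.

In dimension two, every control of finite cost gives an admissible pair. Indeed, the energy identity yields $z\in L^\infty(I;H)\cap L^2(I;V)$, and the usual enstrophy estimate then yields $z\in W(I)$.

Let $\tau>0$, $t_n=n\tau$ and $I_n=(t_n,t_{n+1})$. The solutions of $\zeta'+L(t)\zeta=f$ satisfy the following standard estimates, uniformly in $n$; compare [3, Lemma 2.1]:

$$\sup_{I_n}|\zeta|+\|\zeta\|_{L^2(I_n;V)}\le C\big(|\zeta(t_n)|+\|f\|_{L^1(I_n;H)+L^2(I_n;V')}\big),\tag{6}$$
$$\|\zeta\|_{W(I_n)}\le C\big(|\zeta(t_n)|_V+\|f\|_{L^2(I_n;H)}\big),\tag{7}$$
$$|\zeta(t_{n+1})|_V\le C\big(|\zeta(t_n)|+\|f\|_{L^2(I_n;H)}\big).\tag{8}$$

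They also hold, backward in time, for $-\psi'+L(t)^*\psi=f$. Maximal regularity for $A$ and the inequality $|(L(t)-A)\zeta|\le C|\zeta|^{1/2}|A\zeta|^{1/2}$ give, uniformly in $T\le\infty$,

$$\|\zeta\|_{W(0,T)}\le C\big(|\zeta(0)|_V+\|\zeta\|_{L^2(0,T;H)}+\|f\|_{L^2(0,T;H)}\big).\tag{9}$$

Apply this to (5) and use continuity in $T$. We find that admissible pairs satisfy

$$\|z\|^2_{W(I)}\le C\big(|z_0|_V^2+J(z,u)\big)\tag{10}$$

whenever the right hand side is sufficiently small.

We also use the observability inequality that follows from the Carleman estimate [7, Theorem 1]. Every solution of $-\psi'+L(t)^*\psi=0$ in $I_n$ with terminal value in $H$ satisfies

$$|\psi(t_n)|^2\le C\int_{I_n}|\psi|_\omega^2\,dt,\tag{11}$$

where $C$ depends only on $\Omega,\omega,\nu,\tau$ and the $L^\infty$ norms of $y_d$ and $\partial_ty_d$.

Let $U(t,t')$ be the evolution operator of $\zeta'+L(t)\zeta=0$, and put $U_{n,i}=U(t_n,t_i)$. From now on we assume the following for some $\tau>0$ and $k\ge1$.

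**(A1) Trichotomy.** There are bounded functions $Z,\Psi:\mathbb R\to\mathcal L(\mathbb R^k,H)$ with

$$Z'+LZ=0,\qquad-\Psi'+L^*\Psi=0,\qquad\Psi^*Z=\mathrm{Id}.$$

There are uniformly bounded complementary projections $P_n^s$, $P_n^c=Z(t_n)\Psi(t_n)^*$ and $P_n^u$ on $H$, for $n\in\mathbb Z$, which commute with the evolution. The rank of $P_n^u$ is finite, possibly zero. For $n\ge i$, $U_{n,i}$ maps $\operatorname{ran}P_i^u$ bijectively onto $\operatorname{ran}P_n^u$, with inverse $U_{i,n}$. For some $\lambda\in(0,1)$,

$$\|U_{n,i}P_i^s\|+\|U_{i,n}P_n^u\|\le C\lambda^{n-i}\qquad(n\ge i).\tag{12}$$

**(A2) Recurrence.** For every $p\in\mathbb R^k$, $\ \sup_{t\in\mathbb R}|\Psi(t)p|_\omega=\limsup_{t\to\infty}|\Psi(t)p|_\omega$.

**(A3) Nondegeneracy.** Let $\mathcal P=\{p\in\mathbb R^k:\sup_t|\Psi(t)p|_\omega\le\beta\}$. There is $\kappa\in(0,1]$ such that

$$\operatorname{meas}\{t\in I_n:|\Psi(t)p|_\omega\ge\beta-\varepsilon\}\le C\varepsilon^\kappa\qquad\forall p\in\mathcal P,\ n\in\mathbb Z,\ \varepsilon>0.$$

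**(A4) Averaging.** For every $\xi\in\mathbb R^k$, the function $T\mapsto\int_0^T\Psi^*N(Z\xi,Z\xi)\,dt$ is bounded on $I$.

By (7) and (8), the columns of $Z$ and $\Psi$ are bounded in $W(I_n)$, and $P_n^c,P_n^u$ are bounded from $H$ to $V$, uniformly in $n$. In particular, $\Psi$ is uniformly continuous. We fix the exponents

$$\ell=\frac2\kappa,\qquad s=1+\frac\kappa2,\qquad\vartheta=\frac1{\ell+1}.$$

They satisfy

$$s(1+\vartheta)=1+\kappa,\qquad s\vartheta=s-1,\qquad s\ell=\ell+1,\qquad s\ge1+\vartheta.\tag{13}$$

**Remark 2.2.** Let the force and the boundary values be independent of time. Then (A1) with $k=1$ and $Z=\partial_ty_d$ says that the trajectory $y_d$ is uniformly hyperbolic. In this case (A4) is automatic: differentiating the equation for $y_d$ twice gives

$$2\Psi^*N(Z,Z)=-\frac d{dt}\big(\Psi^*\partial_t^2y_d\big).$$

Assumption (A2) holds if $\Psi$ is almost periodic. It also holds if $\Psi(t)$ is a continuous function of $y_d(t)$ and every $y_d(t)$ is a limit point of the trajectory at $+\infty$. Thus quasi-periodic and chaotic targets are not excluded.

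We will perturb admissible pairs in the Banach spaces $\mathcal X\subset W(I)$, $\mathcal U$ and $\mathcal F$ defined by the norms

$$\|\zeta\|_{\mathcal X}=\sum_{n\ge0}\|\zeta\|_{W(I_n)},\qquad\|v\|_{\mathcal U}=\sum_{n\ge0}\|v\|_{L^\infty(I_n)},\qquad\|f\|_{\mathcal F}=\sum_{n\ge0}\|f\|_{L^2(I_n;H)}.$$

The reason for this choice is that the elements of $\mathcal F'$ need not decay.

**Lemma 2.3.** *Let $(z,u)$ be admissible and set $\Lambda(\zeta,v)=\zeta'+L\zeta+N'(z)\zeta-Bv$. There is $M$ with the following property. For every sufficiently small $(\zeta,v,h)\in\mathcal X\times\mathcal U\times V$ there is $(\tilde\zeta,\tilde v)\in\mathcal X\times\mathcal U$ such that*

- *$\tilde\zeta(0)=h$, and $\tilde v=0$ wherever $|u|_\omega>\gamma/2$;*
- *$(z+\zeta+\tilde\zeta,\,u+v+\tilde v)$ satisfies the differential equation in (5);*
- $\|(\tilde\zeta,\tilde v)\|_{\mathcal X\times\mathcal U}\le M\big(\|\Lambda(\zeta,v)\|_{\mathcal F}+|h|_V+\|\zeta\|_{\mathcal X}^2\big)$.

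*One constant $M$ serves for all pairs with $\|z\|_{W(I)}+\|u\|_{L^2(I)}$ sufficiently small.*

The proof is postponed to the Appendix.

## 3. Existence and optimality conditions for (P)

Let $\mathcal V(z_0)$ denote the infimum in (P).

**Theorem 3.1.** *There is $\delta_0>0$ such that (P) has a solution whenever $|z_0|_V<\delta_0$. On this ball $\mathcal V$ is continuous and $\mathcal V(z_0)\le C|z_0|_V$. If $z_0^i\to z_0$ in the ball, any corresponding solutions have a subsequence that converges strongly in $W(I)\times L^2(I)$ to a solution for $z_0$.*

**Proof.** Apply Lemma 2.3 with $(\zeta,v)=0$. At the pair $(0,0)$ it gives $\mathcal V(z_0)\le C|z_0|_V$ for small $z_0$. At an arbitrary admissible pair it shows that $\mathcal V$ is upper semicontinuous.

Let $z_0^i\to z_0$, and let $(z^i,u^i)$ be admissible for $z_0^i$ with $J(z^i,u^i)-\mathcal V(z_0^i)\to0$. By (10), a subsequence converges weakly in $W(I)\times L^2(I)$ to some $(z,u)$. The Aubin-Lions lemma on bounded intervals allows us to pass to the limit in (5). Each of the three terms of $J$ is weakly lower semicontinuous. Hence $(z,u)$ is admissible and

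$$J(z,u)\le\liminf\mathcal V(z_0^i)\le\limsup\mathcal V(z_0^i)\le\mathcal V(z_0).$$

This proves existence and continuity. It also shows that each term of $J$ converges, so $(z^i,u^i)\to(z,u)$ strongly in $L^2(I;H)\times L^2(I)$. Finally, apply (9) to $z^i-z$. For small $\delta_0$ the quadratic terms are absorbed by the left hand side, and $z^i\to z$ in $W(I)$. □

The next theorem needs no smallness of the data.

**Theorem 3.2.** *Let $(z,u)$ be a local minimizer of (P). There is a bounded function $\varphi\in C([0,\infty);H)$, with $\sup_n\|\varphi\|_{L^2(I_n;V)}<\infty$, such that*

$$-\varphi'+L(t)^*\varphi+N'(z)^*\varphi=z,\tag{14}$$
$$u(t)=-\min\Big\{\gamma,\frac1\alpha\big(|\varphi(t)|_\omega-\beta\big)^+\Big\}\frac{B^*\varphi(t)}{|\varphi(t)|_\omega},\tag{15}$$

*where $u(t)=0$ if $|\varphi(t)|_\omega=0$. If $(z,u)$ is locally optimal also when the initial state varies in $z_0+\operatorname{ran}P_0^u$, then $\varphi$ can be chosen with $(P_0^u)^*\varphi(0)=0$. In both cases, if $\|z\|_{W(I)}+\|u\|_{L^2(I)}$ is sufficiently small, then $\sup|\varphi|\le K_0$ with $K_0$ independent of $(z,u)$.*

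**Proof.** Let $H_0$ be $\{0\}$ or $\operatorname{ran}P_0^u$, according to the case. Consider $(\zeta,v)\in\mathcal X\times\mathcal U$ with $\zeta(0)\in H_0$ and $|u+v|_\omega\le\gamma$, and set

$$\Phi(\zeta,v)=\int_I(z,\zeta)\,dt+j(u+v)-j(u).$$

Apply Lemma 2.3 to $(\eta\zeta,\eta v,0)$ with small $\eta>0$. The corrected control satisfies the constraint. Indeed, where $|u|_\omega>\gamma/2$ it is a convex combination of $u$ and $u+v$, and elsewhere its norm is at most $\gamma/2+O(\eta)$.

The functional $J$ is Lipschitz near $(z,u)$ along $\mathcal X\times\mathcal U$, and $j$ is convex. Optimality therefore gives, after dividing by $\eta$ and letting $\eta\to0$,

$$\Phi(\zeta,v)\ge-M'\|\Lambda(\zeta,v)\|_{\mathcal F}.$$

Here $M'$ is the product of $M$ and the Lipschitz constant. Thus the convex set $\{(\Lambda(\zeta,v),r):r\ge\Phi(\zeta,v)\}$ does not meet the open convex cone $\{(f,r):r<-M'\|f\|_{\mathcal F}\}$. Separating them, we obtain $\varphi$ with $\sup_n\|\varphi\|_{L^2(I_n;H)}\le M'$ and

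$$\Phi(\zeta,v)\ge\int_I(\varphi,\Lambda(\zeta,v))\,dt.$$

Taking $\zeta=0$ shows that, for almost all $t$, $u(t)$ minimizes $\frac\alpha2|v|_\omega^2+\beta|v|_\omega+(B^*\varphi(t),v)$ over $|v|_\omega\le\gamma$. This is (15). Taking $v=0$ gives

$$\int_I(\varphi,\zeta'+L\zeta+N'(z)\zeta)\,dt=\int_I(z,\zeta)\,dt.\tag{16}$$

By (4) we have $|N'(z)\zeta|\le C|Az||\zeta|_V$. Hence, on bounded intervals, the linearized equation is well posed in $W$ and its adjoint is well posed in the energy class. Let $\chi$ equal $1$ up to $t_{n+1}$, be affine on $I_{n+1}$, and vanish after $t_{n+2}$. Inserting $\chi\zeta$ in (16) identifies $\chi\varphi$ with the energy solution of the adjoint equation with right hand side $\chi z-\chi'\varphi$ and zero value at $t_{n+2}$. This proves (14). The energy estimate on $(t_n,t_{n+2})$ gives the asserted bounds.

Finally, integration by parts in (16) yields $(\varphi(0),\zeta(0))=0$ for all $\zeta(0)\in H_0$. □

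## 4. Long time behavior of the optimal controls

An *extremal* is a triple $(z,u,\varphi)$ in which $(z,u)$ is admissible, $\varphi$ is an energy solution of (14) bounded in $H$, and (15) holds. An extremal or a minimizer is called *fast* if $|z(t)|_V$ decays exponentially, and *slow* otherwise. This section is devoted to the following two theorems.

**Theorem 4.1.** *Under (A1)–(A4), every slow extremal satisfies*

$$\limsup_{t\to\infty}\,t^{\ell+1}|z(t)|>0,$$

*and its control does not vanish identically on any half line $(T,\infty)$.*

**Theorem 4.2.** *Assume (A1)–(A4) and let $\delta_0$ be sufficiently small. Let $\mathcal S$ be the set of all $z_0$ with $|z_0|_V<\delta_0$ for which every solution of (P) is slow. Then $\mathcal S$ is open in $V$. Moreover, there are $C,C_1$ with the following property. For every sufficiently small $h\in V$ with $P_0^uh=0$ and*

$$|\Psi(0)^*h|>C_1|P_0^sh|_V^{1+\vartheta},\tag{17}$$

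*there is $h^u\in\operatorname{ran}P_0^u$ such that $|h^u|_V\le C|h|_V$ and $h+h^u\in\mathcal S$.*

In particular, $\mathcal S$ is nonempty and accumulates at $0$. If there are no unstable modes, $\mathcal S$ contains all small initial states that satisfy (17).

The proofs rest on three lemmas. The first concerns sequences. It is in the spirit of the lemma of Merle and Zaag on dominant neutral modes [10], and it uses Tao's device of a slowly varying envelope [13]. Put $\mu=\lambda^{1/3}$.

**Lemma 4.3.** *Given $C_0$, there are $\delta,C_1>0$ with the following property. Let $\sigma,r_n,X_n\in[0,\delta]$ for $n\ge0$, define*

$$E_n=\max\Big\{\mu^n\sigma,\ \sup_{i\ge0}\mu^{|n-i|}(r_i+X_i)\Big\},$$

*and suppose that*

$$|\Delta X_n|\le C_0E_n^{1+\vartheta},\qquad r_n\le C_0\big(X_n+\mu^n\sigma+E_n^{1+\vartheta}\big).\tag{18}$$

*Then one of the following holds as $n\to\infty$:*

*(a) $E_n=O(\mu^n)$;*

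*(b) $E_n=O(X_n)$ and $\liminf n^{1/\vartheta}X_n>0$.*

*If $X_0>C_1\sigma^{1+\vartheta}$, then (b) holds. The lemma remains true with $\vartheta$ replaced by $1$.*

The proof is in the Appendix. We write $(\lambda*x)_n=\sum_{i\ge0}\lambda^{|n-i|}x_i$. The definition of $E_n$ gives

$$E_i\le\mu^{-|n-i|}E_n,\qquad\text{hence}\qquad(\lambda*E^b)_n\le CE_n^b\quad(1\le b\le2).\tag{19}$$

Given an extremal, we introduce its neutral coordinates $\xi=\Psi^*z$ and $p=Z^*\varphi$. They satisfy

$$\xi'=\Psi^*Bu-\Psi^*N(z,z),\qquad p'\cdot e=-(z,Ze)+(N'(z)Ze,\varphi)\quad\forall e\in\mathbb R^k.\tag{20}$$

We set

$$\begin{gathered}\xi_n=\xi(t_n),\qquad p_n=p(t_n),\qquad\varepsilon_n=\operatorname{dist}(p_n,\mathcal P),\\ r_n=\|z\|_{W(I_n)},\qquad m_n=\|u\|_{L^1(I_n)},\qquad\sigma_n=|P_n^sz(t_n)|_V+|(P_n^u)^*\varphi(t_n)|,\\ w_n=\sup_{I_n}|z-Z\xi_n|,\qquad q_n=\sup_{I_n}|\varphi-\Psi p_n|.\end{gathered}$$

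Note that $|\xi_n|\le Cr_n$, $\ \sum r_n^2\le C\|z\|^2_{W(I)}$, and $\sigma_n\le C(r_n+q_n)$.

**Lemma 4.4.** *The following estimates hold, with constants that depend on the extremal only through a bound $K$ for $\sup|\varphi|$:*

$$|\Delta\xi_n|\le C(m_n+r_n^2),\qquad|\Delta p_n|\le Cr_n,\tag{21}$$
$$w_n\le C\big(\lambda^n\sigma_0+(\lambda*(m+r^2))_n\big),\qquad q_n\le C\big(\lambda^n\sigma_0+(\lambda*r)_n\big),\tag{22}$$
$$\begin{aligned}r_0&\le C\big(|\xi_0|+w_0+\sigma_0+\|u\|_{L^2(I_0)}+r_0^2\big),\\ r_n&\le C\big(|\xi_{n-1}|+w_{n-1}+\|u\|_{L^2(I_{n-1}\cup I_n)}+r_{n-1}^2+r_n^2\big)\quad(n\ge1),\end{aligned}\tag{23}$$
$$m_n\le C(\varepsilon_n+q_n)^{1+\kappa},\qquad\|u\|_{L^2(I_n)}\le C(\varepsilon_n+q_n)^s,\tag{24}$$
$$\Big|\int_{I_n}\Psi^*\big[N(z,z)-N(Z\xi_n,Z\xi_n)\big]dt\Big|\le Cw_nr_n.\tag{25}$$

*In particular, $q_n\to0$ and $\sigma_n\to0$.*

**Proof.** Estimates (21) follow from (20) and (4). For (25) we use (4) with the factor $z-Z\xi_n$ measured in $H$. Estimates (23) follow from (7), (8) and $|z_0|_V\le\sigma_0+C|z_0|$.

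By (6), $z(t_{n+1})=U_{n+1,n}z(t_n)+g_n$ with $|g_n|\le C(m_n+r_n^2)$. Since $z$ is bounded,

$$\begin{aligned}P_n^sz(t_n)&=U_{n,0}P_0^sz_0+\sum_{i<n}U_{n,i+1}P_{i+1}^sg_i,\\ P_n^uz(t_n)&=-\sum_{i\ge n}U_{n,i+1}P_{i+1}^ug_i.\end{aligned}\tag{26}$$

With (12) this bounds $z(t_n)-Z(t_n)\xi_n$. Applying (6) to $z-Z\xi_n$ gives the estimate for $w_n$.

The source term $z-N'(z)^*\varphi$ in (14) is bounded by $Cr_n$ in $L^2(I_n;V')$. Hence $\varphi(t_n)=U_{n+1,n}^*\varphi(t_{n+1})+\tilde g_n$ with $|\tilde g_n|\le Cr_n$. Since $\varphi$ is bounded,

$$\begin{aligned}(P_n^s)^*\varphi(t_n)&=\sum_{i\ge n}(U_{i,n}P_n^s)^*\tilde g_i,\\ (P_n^u)^*\varphi(t_n)&=(U_{0,n}P_n^u)^*(P_0^u)^*\varphi(0)-\sum_{i<n}(U_{i,n}P_n^u)^*\tilde g_i.\end{aligned}$$

Together with (12) and (21), these formulas bound $\varphi(t_{n+1})-\Psi(t_{n+1})p_n$. The backward version of (6) then gives the estimate for $q_n$.

Finally, let $\hat p$ be the point of $\mathcal P$ nearest to $p_n$. On $I_n$ we have $|\varphi|_\omega\le|\Psi\hat p|_\omega+\eta$, where $\eta=C\varepsilon_n+q_n$. By (15), $|u|_\omega\le\eta/\alpha$ on $I_n$, and $u$ vanishes unless $|\Psi\hat p|_\omega\ge\beta-\eta$. Now (A3) gives (24). □

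The quantity that varies slowly is neither $|\xi_n|$ nor $\varepsilon_n$ alone, but a weighted sum of the two.

**Lemma 4.5.** *For every $K$ there are $\delta_1,C_0>0$ with the following property. Put*

$$X_n=|\xi_n|+\min\{\varepsilon_n,\delta_1\}^s.$$

*If an extremal satisfies $\sup|\varphi|\le K$ and*

$$\|z\|_{W(I)}+\|u\|_{L^2(I)}+\sigma_0<\delta_1^2,\tag{27}$$

*then $\sigma_0,r_n,X_n$ satisfy the hypotheses of Lemma 4.3, and*

$$q_n\le CE_n,\qquad m_n\le CE_n^{1+\vartheta},\qquad w_n\le C\big(\lambda^n\sigma_0+E_n^{1+\vartheta}\big).\tag{28}$$

*In case (a) the extremal is fast. In case (b), $\limsup t^{\ell+1}|z(t)|>0$.*

**Proof.** The constants in this proof do not depend on $\delta_1$. We have $E_n\le C\delta_1$, so we may assume $E_n\le1$. The bound for $q_n$ follows from (22) and (19). We claim that

$$m_n\le CE_n^{1+\vartheta},\qquad\|u\|_{L^2(I_n)}\le C\big(X_n+E_n^{1+\vartheta}\big).\tag{29}$$

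If $\varepsilon_n\le\delta_1$, then $\varepsilon_n\le X_n^{1/s}$, and (29) follows from (24) and (13). If $\varepsilon_n>\delta_1$, it follows from

$$\|u\|_{L^2(I_n)}\le\delta_1^2\le\delta_1^{1+\kappa}\le X_n^{1+\vartheta}.$$

The bound for $w_n$ is now a consequence of (22) and (19).

Since $|\Delta\varepsilon_n|\le|\Delta p_n|$ and $s-1=s\vartheta$, estimates (21) give

$$|\Delta X_n|\le C(m_n+r_n^2)+C(X_n+X_{n+1})^\vartheta r_n\le CE_n^{1+\vartheta}.$$

Inserting these bounds in (23) gives the second inequality in (18). This determines $C_0$. We then choose $\delta_1$ so small that Lemma 4.3 applies.

In case (a), $r_n=O(\mu^n)$, so the extremal is fast. For the last assertion, suppose that $|z(t)|=o(t^{-\ell-1})$. By (20), (4) and the bound for $\varphi$ in $L^2(I_n;V)$, we have $|\Delta p_n|\le C\sup_{I_n}|z|$. Hence $p_n=p_\infty+o(n^{-\ell})$ for some $p_\infty$, and $\varphi(t)-\Psi(t)p_\infty\to0$.

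We show that $p_\infty\in\mathcal P$. Otherwise (A2), the uniform continuity of $\Psi$ and (15) would give $|u|_\omega\ge c$ on infinitely many disjoint intervals of a fixed length. This contradicts $u\in L^1(I)$. Therefore $\varepsilon_n=o(n^{-\ell})$, and (13) gives $X_n=o(n^{-\ell-1})$. This excludes (b). □

Our assumptions are invariant under time shifts by multiples of $\tau$. By Lemma 4.4, every extremal satisfies (27) after a sufficiently large shift.

**Proof of Theorem 4.1.** The first assertion follows from Lemma 4.5. For the second, suppose that $u$ vanishes on a half line. After a shift, $u=0$ on $I$, and $\sigma_0$ and $\sup r_n$ are as small as we wish. By (21)–(23) and (19), Lemma 4.3 applies to $X_n=|\xi_n|$ with $1$ in place of $\vartheta$.

Since the extremal is slow, (b) holds. Thus $E_n\le C|\xi_n|$ and $|\xi_n|\ge c/n$ for large $n$, and (22) gives $w_n\le C|\xi_n|^2$. By (A4), the quadratic maps

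$$Q_n(\xi)=\int_0^{t_n}\Psi^*N(Z\xi,Z\xi)\,dt$$

have uniformly bounded coefficients. From (20) and (25) we get

$$\Delta\xi_n=-(Q_{n+1}-Q_n)(\xi_n)+O(|\xi_n|^3).$$

Hence $\tilde\xi_n=\xi_n+Q_n(\xi_n)$ satisfies $|\Delta\tilde\xi_n|\le C|\tilde\xi_n|^3$ for large $n$. The increments of $|\tilde\xi_n|^{-2}$ are then bounded, so $|\xi_n|^2\ge c/n$. This contradicts $\sum r_n^2<\infty$. □

**Proof of Theorem 4.2.** We use the constants $\delta_1,C_1$ of Lemmas 4.5 and 4.3 for $K=K_0$. By Theorem 3.1 and (10), we can reduce $\delta_0$ so that every solution with $|z_0|_V<\delta_0$ satisfies the smallness condition of Theorem 3.2 and $\|z\|_{W(I)}+\|u\|_{L^2(I)}<\delta_1^2$.

*Step 1. Construction of $h^u$.* Let $h^u$ minimize the continuous function $\mathcal V(h+\cdot)$ on the closed ball of radius $\delta_0/2$ in $\operatorname{ran}P_0^u$. Let $(z,u)$ be any solution for $z_0=h+h^u$. Then $J(z,u)\le\mathcal V(h)\le C|h|_V$. From (26) and (10),

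$$|h^u|_V\le C\sum_i(m_i+r_i^2)\le C\big(|h|_V+|h^u|_V^2\big).$$

For small $\delta_0$ this gives $|h^u|_V\le C|h|_V$. Thus $h^u$ is an interior minimizer when $h$ is small. Theorem 3.2 then provides an adjoint state with $(P_0^u)^*\varphi(0)=0$, so that $\sigma_0=|P_0^sh|_V$.

For small $h$, condition (27) holds. By (17), $X_0\ge|\Psi(0)^*h|>C_1\sigma_0^{1+\vartheta}$. Hence case (b) occurs and $(z,u)$ is slow.

*Step 2. $\mathcal S$ is open.* Suppose that $z_0^i\to z_0\in\mathcal S$ and that each $z_0^i$ has a fast solution $(z^i,u^i)$. Choose adjoint states with $\sup|\varphi^i|\le K_0$. By Theorem 3.1, a subsequence of $(z^i,u^i)$ converges strongly to a solution $(z,u)$ for $z_0$. This solution is slow.

The functions $\varphi^i$ are bounded in $L^2(0,T;V)\cap H^1(0,T;V')$ for each $T$. Along a further subsequence they converge to some $\varphi$, strongly in $L^2(0,T;H)$ and weakly in $H$ at each time. Passing to the limit in (14) and (15), we see that $(z,u,\varphi)$ is an extremal with $\sup|\varphi|\le K_0$.

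A tail of this extremal is in case (b). Hence $X_n>0$ and $\sigma_n\le C(r_n+q_n)\le CX_n$ for large $n$. Since $\sigma_n\to0$, we can fix $n$ such that

$$\|z\|_{W(t_n,\infty)}+\|u\|_{L^2(t_n,\infty)}+\sigma_n<\delta_1^2,\qquad X_n>C_1\sigma_n^{1+\vartheta}.$$

The adjoint state enters these inequalities only through finite rank operators applied to $\varphi(t_n)$. They therefore hold for $(z^i,u^i,\varphi^i)$ when $i$ is large. By Lemmas 4.3 and 4.5 these extremals are slow, a contradiction. □

**Remark 4.6.** Slow solutions are caused by the sparsity term. Let $\beta=0$, and let $J_n$ be the cost of a global minimizer on $(t_n,\infty)$. For large $n$, Lemma 2.3 at the pair $(0,0)$ gives $J_n\le C|z(t_n)|_V^2$. Parabolic smoothing gives $|z(t_n)|_V^2\le C(J_{n-1}-J_n)$. Hence $J_n$ and $z$ decay exponentially.

## 5. Detailed analysis for limit cycles and Hopf points

Both kinds of target are covered by one assumption.

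**(A5)** The functions $Z$ and $\Psi$ are $\tau$-periodic, and $\frac1\tau\int_0^\tau|Z\xi|^2dt=a|\xi|^2$ for some $a>0$ and all $\xi$. For every unit vector $e$, the function $\rho_e(t)=|\Psi(t)e|_\omega$ is a translate of one function $\rho$. With $\rho_*=\max\rho$, there are $D>0$ and $\kappa\in(0,1]$ such that

$$\frac1\tau\operatorname{meas}\{t\in I_0:\rho(t)>(1-x)\rho_*\}\sim Dx^\kappa\qquad(x\searrow0).\tag{30}$$

By (11), $\rho_*>0$. The set $\mathcal P$ is now the ball of radius $p_*=\beta/\rho_*$, and (A5) implies (A2) and (A3).

**Theorem 5.1.** *Assume (A1), (A4) and (A5), and define*

$$\Theta=\frac{(\ell+1)(\ell+2)\,\alpha}{a\rho_*^2},\qquad x(t)=\Big(\frac\Theta D\Big)^{1/\kappa}t^{-\ell}.$$

*For every slow extremal, and hence for every slow local minimizer of (P), there is a unit vector $e\in\mathbb R^k$ such that, as $t\to\infty$,*

$$z(t)=\frac{\beta\ell}{a\rho_*}\,\frac{x(t)}t\,\big(Z(t)e+o(1)\big)\quad\text{in }H,\tag{31}$$
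$$\varphi(t)=\frac\beta{\rho_*}\big(1+x(t)\big)\Psi(t)e+o(x(t))\quad\text{in }H,\tag{32}$$
$$u(t)=-\frac\beta{\alpha\rho_*}\Big(x(t)-1+\frac{\rho_e(t)}{\rho_*}\Big)^+B^*\Psi(t)e+o(x(t))\quad\text{in }\mathbf L^2(\omega).\tag{33}$$

*Moreover,*

$$\operatorname{meas}\{t\in I_n:u(t)\ne0\}\sim\frac{\tau\Theta}{t_n^2},\qquad\operatorname{meas}\{t>T:u(t)\ne0\}\sim\frac\Theta T.\tag{34}$$

**Proof.** A shift by a multiple of $\tau$ does not affect the assertions, so we may assume (27). Case (b) holds. Put $x_n=|p_n|/p_*-1$, so that $\varepsilon_n=p_*x_n^+$. Put $e_n=p_n/|p_n|$ when $p_n\neq0$. All statements below concern large $n$.

*Step I - The reduced system.* On $I_n$ we have

$$|\varphi(t)|_\omega-\beta=\beta\Big[x_n-(1+x_n)\Big(1-\frac{\rho_{e_n}(t)}{\rho_*}\Big)\Big]+O(q_n).\tag{35}$$

Since $q_n\to0$ and $m_n\to0$, formulas (35) and (15) force $\limsup x_n\le0$. Thus $X_n=|\xi_n|+\varepsilon_n^s\to0$. Case (b), (18), (21) and (28) give

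$$r_n+q_n=O(X_n),\qquad m_n+w_n+|\Delta\xi_n|+|\Delta X_n|=o(X_n).\tag{36}$$

By periodicity and (A4), $\int_{I_n}\Psi^*N(Z\xi,Z\xi)\,dt=0$ for every $\xi$. By polarization, $\int_{I_n}\Psi^*N'(Z\xi)Z\tilde\xi\,dt=0$ for all $\xi,\tilde\xi$.

We integrate (20) over $I_n$. In the first equation we use (25). In the second we replace $\varphi$ by $\Psi p_n$ and then $z$ by $Z\xi_n$; by (4) the error is $O(q_nr_n+w_n)$. The result is

$$\Delta\xi_n=\int_{I_n}\Psi^*Bu\,dt+o(X_n^2),\qquad\Delta p_n=-\tau a\,\xi_n+o(X_n).\tag{37}$$

Along any subsequence on which $x_n>0$ and $q_n=o(x_n)$, formulas (35), (30) and (15) give

$$\operatorname{meas}\{t\in I_n:u(t)\ne0\}\sim\tau Dx_n^\kappa,\qquad m_n\sim\frac{\tau\beta D}{\alpha(1+\kappa)}\,x_n^{1+\kappa}.\tag{38}$$

*Step II - A monotone quantity.* Let $G_n=p_n\cdot\xi_n$. By (15), $(B^*\varphi,u)\le-\beta|u|_\omega$. Therefore

$$p_n\cdot\int_{I_n}\Psi^*Bu\,dt\le-(\beta-q_n)m_n,$$

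and (37) gives

$$\Delta G_n\le-\frac\beta2m_n-\tau a|\xi_n|^2+o(X_n^2).$$

At the indices where $|\xi_n|<X_n/2$ we have $x_n\ge cX_n^{1/s}$. There $q_n=o(x_n)$, and (38) gives $m_n\ge cX_n^{1+\vartheta}\ge cX_n^2$. Hence $\Delta G_n\le-c(m_n+X_n^2)$ at all large indices.

Now $G_n\to0$, $\xi_n\to0$ and $|\Delta\xi_n|\le C(m_n+X_n^2)$. Summation yields

$$|\xi_n|\le C\sum_{i\ge n}(m_i+X_i^2)\le CG_n\le C|\xi_n|.\tag{39}$$

In particular $G_n>0$ and $|p_n|\ge c$. The second equation in (37) now gives

$$p_*\Delta x_n=-\tau a\frac{G_n}{|p_n|}+o(X_n)\le-c|\xi_n|+o(X_n).\tag{40}$$

*Step III - $x_n/X_n\to+\infty$.* Suppose that, for some $R>0$, $x_n\le RX_n$ at arbitrarily large indices. At such an index $\varepsilon_n^s\le CX_n^s\le X_n/2$, so $|\xi_n|\ge X_n/2$. By (40) and (36), $\Delta(x_n-RX_n)<0$.

By induction, $x_n-RX_n$ is nonpositive and strictly decreasing from some index on. Since $X_n\to0$, we get $\limsup x_n<0$. Then $|\varphi(t)|_\omega<\beta$ for large $t$, and the control shuts down. This contradicts Theorem 4.1.

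Consequently $x_n>0$, $x_n\to0$, $q_n=o(x_n)$ and $x_{n+1}/x_n\to1$. Thus (38) holds along the whole sequence.

*Step IV - Convergence of the direction.* Let $S_n=\sup_{i\ge n}X_i$. From $|\Delta x_i|\le CX_i$, (38) and (39) we obtain

$$x_n^{2s}\le C\sum_{i\ge n}x_i^{1+\kappa}X_i\le CS_nG_n.$$

Both $S_n$ and $G_n$ are nonincreasing, so $S_n^2\le C(G_n^2+S_nG_n)$. Hence

$$X_n\le S_n\le CG_n\le C|\xi_n|.\tag{41}$$

Now (40) reads $\Delta x_n\le-cX_n$. Thus $\sum X_n<\infty$, and $p_n\to p_*e$ for some unit vector $e$.

On the part of $I_n$ where $u\ne0$, (35) gives $\rho_e=\rho_*+o(1)$, and (15) gives

$$\frac u{|u|_\omega}=-\frac{B^*\Psi e}{\rho_*}+o(1).$$

The matrix $\rho_*^2\,\mathrm{Id}-\Psi^*BB^*\Psi$ is symmetric and nonnegative. On that set its quadratic form at $e$ is $o(1)$, so $\Psi^*BB^*\Psi e=\rho_*^2e+o(1)$ there. Also $X_n^2=o(x_n^2)=o(m_n)$. Therefore (37) becomes

$$\Delta\xi_n=-\rho_*m_n\,(e+o(1)).$$

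Setting $\theta_n=\rho_*\sum_{i\ge n}m_i$ and using (41), we arrive at

$$\xi_n=\theta_n(e+o(1)),\qquad\Delta p_n=-\tau a\,\theta_n(e+o(1)).\tag{42}$$

*Step V - Integration.* By (38) and (42),

$$\Delta\theta_n\sim-\frac{\tau\rho_*\beta D}{\alpha(1+\kappa)}\,x_n^{1+\kappa},\qquad\Delta x_n\sim-\frac{\tau a}{p_*}\,\theta_n.$$

Both sequences decrease to zero. The ratios of their consecutive terms tend to one; for $\theta_n$ this follows from (36) and (41). The Stolz-Cesàro theorem gives

$$\lim\frac{\theta_n^2}{x_n^{2+\kappa}}=\lim\frac{\Delta(\theta_n^2)}{\Delta(x_n^{2+\kappa})}=\frac{2\beta^2D}{a\alpha(1+\kappa)(2+\kappa)}=\Big(\frac{p_*\ell}a\Big)^2\frac D\Theta.$$

It follows that $\Delta x_n\sim-\tau\ell\sqrt{D/\Theta}\,x_n^s$, that is, $\Delta(x_n^{-\kappa/2})\to\tau\sqrt{D/\Theta}$. Hence

$$x_n\sim x(t_n),\qquad\theta_n\sim\frac{p_*\ell}a\,\frac{x(t_n)}{t_n}.$$

Since $w_n=o(\theta_n)$, the first relation in (42) proves (31). Summing the second gives $p_n=p_*(1+x_n)e+o(x_n)$, which together with $q_n=o(x_n)$ proves (32).

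For (33) we insert (32) in (15), and note that $\rho_e(t)=\rho_*+O(x(t))$ wherever $u(t)$ or the leading term in (33) is nonzero. Finally, (34) follows from (38) and summation. □

### 5.1. Case of a limit cycle.

Let the force and the boundary values be independent of time, and let $y_d$ be nonconstant and $\tau$-periodic. Assume that the orbit is hyperbolic: $1$ is an algebraically simple eigenvalue of the compact operator $U(\tau,0)$, and no other eigenvalue lies on the unit circle.

The spectral projections of $U(\tau,0)$ give (A1) with $k=1$, $Z=\partial_ty_d$ and $\Psi=\psi$. Here $\psi$, $\rho$ and $a$ are as in Section 1. Remark 2.2 gives (A4).

**Corollary 5.2.** *Suppose that the smooth function $\rho_*^2-\rho^2$ has only zeros of finite order, and let $2m$ be the largest order. Then Theorems 4.1, 4.2 and 5.1 apply with $\kappa=1/(2m)$. Every slow local minimizer satisfies*

$$z(t)=\pm c_*\,t^{-4m-1}\big(\partial_ty_d(t)+o(1)\big),$$

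*with $c_*>0$ independent of the minimizer and of $z_0$. If $\rho$ has one maximum point per period and it is nondegenerate, then (2) and (3) hold for every slow local minimizer.*

**Proof.** There are finitely many zeros in a period, and Taylor's formula at these points gives (30) with $\kappa=1/(2m)$. So (A5) holds and $\ell=4m$. In the last case,

$$\ell=4,\qquad\Theta=\frac{30\alpha}{a\rho_*^2},\qquad D^2=\frac{8\rho_*}{\tau^2|\rho''(t_*)|}.$$

With these values, (31) and (34) become (2) and (3). □

### 5.2. Case of a Hopf point.

Let $y_d$ be stationary. Assume that the spectrum of $L$ meets the imaginary axis exactly in two algebraically simple eigenvalues $\pm\mathrm i\varpi$, with $\varpi>0$. Choose complex eigenfunctions such that

$$Lv=-\mathrm i\varpi v,\qquad L^*w=\mathrm i\varpi w,\qquad\int_\Omega\bar w\cdot v\,dx=2.$$

**Corollary 5.3.** *Suppose that $b=|\int_\omega w\cdot w\,dx|\ne0$. Then Theorems 4.1, 4.2 and 5.1 apply with*

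$$\kappa=\frac12,\qquad a=\frac12\int_\Omega|v|^2dx,\qquad\rho_*^2=\frac12\Big(\int_\omega|w|^2dx+b\Big),\qquad D=\frac{2\rho_*}\pi\sqrt{\frac2b}.$$

*In particular, every slow local minimizer satisfies (3) and, for some $\phi\in\mathbb R$,*

$$z(t)=\frac{450\,\pi^2\alpha^2\beta\,b}{a^3\rho_*^7}\;t^{-5}\Big(\operatorname{Re}\big(\mathrm e^{\mathrm i(\varpi t+\phi)}v\big)+o(1)\Big).$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and set

$$\tau=\frac{2\pi}\varpi,\qquad Z(t)\xi=\operatorname{Re}(\xi\mathrm e^{\mathrm i\varpi t}v),\qquad\Psi(t)p=\operatorname{Re}(p\,\mathrm e^{\mathrm i\varpi t}w).$$

The eigenvalue equations give $\int_\Omega w\cdot v\,dx=0$, and so $\Psi^*Z=\mathrm{Id}$. Since $L$ is sectorial with compact resolvent, its spectral projections give (A1). The integrand in (A4) contains only the frequencies $\varpi$ and $3\varpi$, so (A4) holds.

The mean of $|Z\xi|^2$ is $a|\xi|^2$, and a rotation of $p$ amounts to a translation in time. Finally, $\rho^2(t)=\rho_*^2-b\sin^2\varpi(t-t_*)$ for some $t_*$. This gives (30) with the stated $\kappa$ and $D$, and the formula for $z$ is (31). □

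Thus shutdown can fail also for a stationary target, when that target is at the onset of an oscillatory instability.

## 6. Appendix

**Proof of Lemma 2.3.** We first construct a bounded linear right inverse $\mathcal R:\mathcal F\times V\to\mathcal X\times\mathcal U$ of the map $(\zeta,v)\mapsto(\Lambda(\zeta,v),\zeta(0))$. Its control component will vanish outside $S=\{t:|u(t)|_\omega\le\gamma/2\}$. As in [3], finitely many modes are cancelled on each interval $I_n$.

*Step 1. The case $(z,u)=(0,0)$.* Put $P_n=P_n^c+P_n^u$. For $g\in\operatorname{ran}P_{n+1}^*$ let $\psi_g(t)=U(t_{n+1},t)^*g$. By (A1), the map $U_{n+1,n}:\operatorname{ran}P_n\to\operatorname{ran}P_{n+1}$ has a uniformly bounded inverse. Together with (11) this gives

$$|g|^2\le C|\psi_g(t_n)|^2\le C\int_{I_n}|\psi_g|_\omega^2\,dt.$$

Let $(f,h)\in\mathcal F\times V$, set $\zeta(0)=h$, and suppose that $\zeta$ is known up to $t_n$. Let $\hat\zeta$ be the value at $t_{n+1}$ of its continuation with source $f$ and no control. By the Lax-Milgram lemma there is a unique $g\in\operatorname{ran}P_{n+1}^*$ with

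$$\int_{I_n}(B^*\psi_g,B^*\psi_{\tilde g})\,dt=-(\hat\zeta,\tilde g)\qquad\forall\tilde g\in\operatorname{ran}P_{n+1}^*.$$

We use the control $v=B^*\psi_g$ on $I_n$. Then $P_{n+1}\zeta(t_{n+1})=0$ and

$$\|v\|_{L^\infty(I_n)}\le C|P_{n+1}\hat\zeta|\le C\big(|P_n\zeta(t_n)|+\|f\|_{L^2(I_n;H)}\big).$$

The term $P_n\zeta(t_n)$ vanishes for $n\ge1$. Hence $\|v\|_{\mathcal U}\le C(|h|+\|f\|_{\mathcal F})$. By (12), the same bound holds for $\sum_n|\zeta(t_n)|$. Then (7) and (8) give $\|\zeta\|_{\mathcal X}\le C(|h|_V+\|f\|_{\mathcal F})$. The construction is linear, and it can start at any $t_n$ with the same constants.

*Step 2. The general case.* Start the construction at $t_{n_0}$ and replace $v$ by $\chi_Sv$. Then

$$\Lambda(\zeta,\chi_Sv)-f=N'(z)\zeta+B(1-\chi_S)v.$$

Since $\operatorname{meas}(I_n\setminus S)\le4\gamma^{-2}\|u\|^2_{L^2(I_n)}$, this error operator has norm at most

$$C\sup_{n\ge n_0}\big(\|z\|_{W(I_n)}+\|u\|_{L^2(I_n)}\big).$$

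This is less than $1/2$ for large $n_0$, and for $n_0=0$ if the pair is small. A Neumann series gives a right inverse on $(t_{n_0},\infty)$. On $(0,t_{n_0})$ we solve the linearized equation with $v=0$ and use its final value as the initial value at $t_{n_0}$. This defines $\mathcal R$.

*Step 3. The nonlinear equation.* The required pair is a solution of

$$(\tilde\zeta,\tilde v)=\mathcal R\big(-\Lambda(\zeta,v)-N(\zeta+\tilde\zeta,\zeta+\tilde\zeta),\,h\big).$$

The bilinear map $N:\mathcal X\times\mathcal X\to\mathcal F$ is bounded. For small data the contraction principle gives a solution satisfying the stated estimate, with $M$ depending only on $\|\mathcal R\|$ and the norm of $N$. □

**Proof of Lemma 4.3.** The argument works for any $\vartheta\in(0,1]$. We have $E_n\le2\delta$ and $E_i\le\mu^{-|n-i|}E_n$. Summing the first inequality of (18) between $n$ and $i$ gives

$$X_i\le X_n+C\delta^\vartheta\mu^{-|n-i|}E_n.$$

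Together with the second inequality of (18), this yields

$$\mu^{|n-i|}(r_i+X_i)\le C\big(X_n+\mu^n\sigma+\delta^\vartheta E_n\big).$$

Take the supremum over $i$ and choose $\delta$ small. Then

$$E_n\le C(X_n+\mu^n\sigma).\tag{43}$$

Inserting (43) in (18) and reducing $\delta$, we obtain

$$X_{n+1}\ge\sqrt\mu\,X_n-C_2\mu^n\sigma^{1+\vartheta}.$$

Set $C_1=C_2/(\sqrt\mu-\mu)$ and $Y_n=X_n-C_1\mu^n\sigma^{1+\vartheta}$. The last inequality says that $Y_{n+1}\ge\sqrt\mu\,Y_n$.

If $Y_n\le0$ for all $n$, then (43) gives (a). Otherwise, and in particular if $Y_0>0$, we have $X_n\ge c\mu^{n/2}$ for large $n$. Then eventually $\mu^n\sigma\le X_n$. For such $n$, (43) and (18) give

$$E_n\le CX_n,\qquad|\Delta X_n|\le CX_n^{1+\vartheta}\le X_n/2,$$

provided that $\delta$ is small. Hence the increments of $X_n^{-\vartheta}$ are bounded, and (b) follows. □
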